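\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\spr}[1]{\langle #1\rangle}
\newcommand{\LandauO}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\B}[1]{\mathcal{B}_{#1}(x_0)}
\newcommand{\yd}{y^\delta}
\newcommand{\xkd}{x_k^\delta}
\newcommand{\zkd}{z_k^\delta}
\newcommand{\xksd}{x_{k_*}^\delta}
\newcommand{\Phid}{\Phi^\delta}
\newcommand{\ob}{\bar{\omega}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof for Nesterov's Accelerated Gradient Method
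for Nonlinear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hubmer and Ramlau showed that a projected version of Nesterov's accelerated
gradient method regularizes nonlinear ill-posed problems in the weak topology
if the residual functional is locally convex. We give a short, self-contained
proof of both of their main theorems. It rests on a single estimate for inexact
gradient steps, which is independent of the stopping rule. The argument also
removes the assumption that the operator is weakly closed, and it improves the
bound on the stopping index of their first rule from $\LandauO(\delta^{-1})$ to
$\LandauO(\delta^{-1/3})$.

\medskip
\noindent\textbf{AMS:} 65J15, 65J20, 65J22
\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be real Hilbert spaces and let $F:\D(F)\subset\X\to\Y$ be a
nonlinear operator. We wish to solve the ill-posed equation
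\begin{equation}\label{problem}
F(x)=y
\end{equation}
from data $\yd$ with $\norm{y-\yd}\le\delta$. The classical iterative approach
is \emph{Landweber iteration} \cite{HNS}, which performs gradient descent on
the residual functional
\begin{equation*}
\Phid(x):=\tfrac12\norm{F(x)-\yd}^2\,,\qquad
\nabla\Phid(x)=F'(x)^*(F(x)-\yd)\,.
\end{equation*}
We write $\Phi^0$ for the same functional with $y$ in place of $\yd$.

A cheap way of speeding up gradient descent is \emph{Nesterov's acceleration
scheme} \cite{Nesterov}, extended to constrained and composite problems by Beck
and Teboulle \cite{BT}. Its regularizing properties for linear operators were
established by Neubauer \cite{Neubauer} and Kindermann \cite{Kindermann21}. For
nonlinear operators, Hubmer and Ramlau \cite{HR} studied the iteration
\begin{equation}\label{method}
\begin{split}
\zkd&=\xkd+\tfrac{k-1}{k+\alpha-1}(\xkd-x_{k-1}^\delta)\,,\\
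x_{k+1}^\delta&=P\big(\zkd-\omega\nabla\Phid(\zkd)\big)\,,\\
x_0^\delta&=x_{-1}^\delta=x_0\,.
\end{split}
\end{equation}
Here $P$ is the metric projection onto $\B{2\rho}$, and $\B{r}$ is the closed
ball of radius $r$ around the initial guess $x_0$. They proved that the stopped
iterates converge weakly, along subsequences, to solutions of \eqref{problem}
as $\delta\to0$. Their first main result \cite[Theorem~2.13]{HR} assumes that
$\Phi^0$ is locally convex and uses a stopping threshold which grows with $k$.
The second \cite[Theorem~3.2]{HR} assumes that $\Phid$ is locally convex as
well and uses the discrepancy principle.

The proof of the first result passes through ten auxiliary statements. It
transfers the energy method of Attouch and Peypouquet \cite{AP} from $\Phi^0$
to the possibly nonconvex functional $\Phid$, which produces five remainder
terms. These are estimated with explicit constants, and the stopping rule is
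matched to the constants so that the energy decreases until the iteration is
stopped. Bounded and unbounded stopping indices are then treated separately.
The second result needs, in addition, a weighted summability estimate for the
residuals.

In this paper, we avoid the remainder terms, the matching of constants, the
summability estimate and the case distinction. We form the energy with
whichever functional is convex, so that the noise can only enter as an error in
the gradient. We measure this functional from its minimum over the ball, so
that the energy is nonnegative for every $k$. This gives a residual bound in
which no stopping rule appears, and it remains to test each rule at one index.

The tools for this come from convex optimization, and no novelty is claimed for
them. Proposition~\ref{prop} below is a local Hilbert space version of a bound
which Schmidt, Le~Roux and Bach \cite[Proposition~2]{SLB} proved for $\alpha=3$
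in finite dimensions; see also \cite[Section~1.4]{AP}. We prove it in full,
using the test point familiar from the analysis of FISTA, as in \cite{CD} and
\cite[Appendix~A]{BM}. For the unaccelerated method, Kindermann
\cite{Kindermann17} already treated data noise as a gradient error and bounded
the square root of an energy step by step. A stopping rule for a different
accelerated method with gradient errors is analysed in \cite{VGDS}. Our
contribution is the direct derivation of both theorems of \cite{HR}, in a
somewhat stronger form, from this one bound.

\section{Convergence Analysis I}

The following hypotheses are used in both this section and the next.

\begin{assumption}\label{ass1}
Let $\rho>0$ and $\B{6\rho}\subset\D(F)$.
\begin{enumerate}
\item $F$ is continuously Fr\'echet differentiable.
\item There is an $x_*\in\B{\rho}$ with $F(x_*)=y$.
\item The noise is bounded by $\norm{y-\yd}\le\delta$.
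\item On $\B{6\rho}$, $\Phi^0$ is convex and $\nabla\Phi^0$ is $L$-Lipschitz.
\item The parameters in \eqref{method} satisfy $\alpha\ge3$ and
$0<\omega\le1/L$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption~2.1]{HR}, except that $F$ need not be weakly
sequentially closed and that $\alpha=3$ and $\omega=1/L$ are allowed. We denote
the solution set by
\begin{equation*}
\Sol:=\{x\in\B{2\rho}\mid F(x)=y\}\,.
\end{equation*}
The projection keeps $\xkd$ in $\B{2\rho}$. Hence
$\norm{\zkd-x_0}\le2\rho+4\rho$, and the iteration is well-defined. We use the
textbook facts \cite{BC} that a closed ball in $\X$ is weakly sequentially
compact, and that a continuous convex functional on it is weakly lower
semicontinuous and therefore attains its minimum.

\begin{proposition}\label{prop}
Let Assumption~\ref{ass1} hold. Let $f$ be a convex functional with
$L$-Lipschitz gradient on $\B{6\rho}$, and suppose that
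$\norm{\nabla\Phid-\nabla f}\le\eps$ on this ball. Then, with
$\kappa:=2(\alpha-1)/\sqrt{\omega}$, the iterates \eqref{method} satisfy
\begin{equation}\label{bound}
f(\xkd)-\min_{\B{2\rho}}f\le
\frac{\kappa^2}{2}\Big(\frac{\rho}{k}+\omega\eps k\Big)^2\,,
\qquad\forall\,k\ge1\,.
\end{equation}
\end{proposition}

\begin{proof}
We drop the superscript $\delta$ from the iterates. Let $k\ge0$ and
$u\in\B{2\rho}$. The Lipschitz continuity of $\nabla f$ with $L\le1/\omega$,
the convexity of $f$, and the variational inequality of the projection give, in
this order,
\begin{align*}
f(x_{k+1})-f(z_k)&\le\spr{\nabla f(z_k),x_{k+1}-z_k}
 +\tfrac{1}{2\omega}\norm{z_k-x_{k+1}}^2\,,\\
f(z_k)-f(u)&\le\spr{\nabla f(z_k),z_k-u}\,,\\
0&\le\spr{\tfrac1\omega(z_k-x_{k+1})-\nabla\Phid(z_k),x_{k+1}-u}\,.
\end{align*}
In the sum of these inequalities, the gradient terms contribute at most
$\eps\norm{x_{k+1}-u}$. Multiplying by $2\omega$ and completing the square, we
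get
\begin{equation}\label{step}
2\omega\big(f(x_{k+1})-f(u)\big)+\norm{x_{k+1}-u}^2
\le\norm{z_k-u}^2+2\omega\eps\norm{x_{k+1}-u}\,.
\end{equation}

Let $\hat x$ minimize $f$ over $\B{2\rho}$, put $a:=\alpha-1\ge2$, and define
\begin{gather*}
g_k:=2\omega\big(f(x_k)-f(\hat x)\big)\ge0\,,\qquad
v_k:=a(x_k-\hat x)+(k-1)(x_k-x_{k-1})\,,\\
N_k:=\big(k(k+a)g_k+\norm{v_k}^2\big)^{1/2}\,.
\end{gather*}
With $t:=k+a$, we choose $u:=(kx_k+a\hat x)/t$. Then $t(z_k-u)=v_k$ and
$t(x_{k+1}-u)=v_{k+1}$, and convexity gives
$2\omega(f(x_{k+1})-f(u))\ge g_{k+1}-kg_k/t$. Hence \eqref{step}, multiplied by
$t^2$, yields
\begin{equation*}
t^2g_{k+1}+\norm{v_{k+1}}^2\le N_k^2+2\omega\eps t\norm{v_{k+1}}\,.
\end{equation*}
Since $(k+1)(k+1+a)\le(t-1)(t+1)\le t^2$, this implies
$N_{k+1}^2\le N_k^2+2\omega\eps tN_{k+1}$. Therefore
\begin{equation*}
N_{k+1}\le N_k+2\omega\eps(k+a)\,,
\end{equation*}
which is trivial if $N_{k+1}\le N_k$ and otherwise follows on dividing by
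$N_{k+1}$. Finally, $N_0=a\norm{x_0-\hat x}\le2a\rho$ and $j+a\le ak$ for
$0\le j<k$, so that
\begin{equation*}
k\sqrt{g_k}\le N_k\le2a(\rho+\omega\eps k^2)\,.
\end{equation*}
This is \eqref{bound}.
\end{proof}

We now introduce the stopping rule of \cite{HR}. Its formulation requires
$\alpha>3$ and a constant $\ob>0$ with
\begin{equation}\label{derivative}
\norm{F'(x)}\le\ob\,,\qquad\forall\,x\in\B{6\rho}\,.
\end{equation}
Given $\tau>1$, the stopping index $k_*=k_*(\delta,\yd)$ is the first $k\ge1$
for which
\begin{equation}\label{rule}
\norm{F(\xkd)-\yd}^2\le T_k^\delta
:=\frac{2(k+\alpha-1)^2}{k(\alpha-3)}\,(c_1\delta+c_2\delta^2)
+\tau^2\delta^2\,.
\end{equation}
The constants used in \cite{HR} are $c_1=2\ob^3\omega\rho+20\rho\ob$ and
$c_2=3+\frac12\ob^4\omega^2+\frac12\omega\ob^2$. We allow arbitrary positive
values, so the following result contains \cite[Theorem~2.13]{HR}.

\begin{theorem}\label{thm1}
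Let Assumption~\ref{ass1} and \eqref{derivative} hold, and let $k_*$ be given
by \eqref{rule} with $\alpha>3$, $\tau>1$ and $c_1,c_2>0$.
\begin{enumerate}
\item[(i)] The index $k_*$ is finite for every $\delta>0$, and as $\delta\to0$,
\begin{equation*}
k_*=\LandauO(\delta^{-1/3})\,,\qquad
\norm{F(\xksd)-y}=\LandauO(\delta^{1/3})\,.
\end{equation*}
\item[(ii)] For every sequence of data with positive noise levels
$\delta_n\to0$, the stopped iterates $x_{k_*}^{\delta_n}$ have a weakly
convergent subsequence, and the limit of every such subsequence lies in $\Sol$.
If $\Sol$ has only one element, then the whole sequence converges weakly to it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $k\le k+\alpha-1\le\alpha k$, there are constants $m,M>0$ such that
for all $k\ge1$,
\begin{equation}\label{threshold}
T_k^\delta\ge mk\delta\quad\text{for }\delta>0\,,\qquad
T_k^\delta\le Mk\delta\quad\text{for }0<\delta\le1\,.
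\end{equation}
Thus $T_k^\delta\to\infty$ as $k\to\infty$, whereas
$\norm{F(\xkd)-\yd}\le3\rho\ob+\delta$ by \eqref{derivative}. Hence $k_*$ is
finite.

We have $\nabla\Phid(x)-\nabla\Phi^0(x)=F'(x)^*(y-\yd)$ and $\Phi^0(x_*)=0$.
Proposition~\ref{prop} with $f=\Phi^0$ and $\eps=\ob\delta$ therefore gives
\begin{equation*}
\norm{F(\xkd)-\yd}\le\delta+\kappa\Big(\frac{\rho}{k}+\omega\ob\delta k\Big)
\le\frac{C}{k}\qquad\text{whenever }k^2\delta\le1\,,
\end{equation*}
where $C:=1+\kappa(\rho+\omega\ob)$. Let
$K:=\lceil(C^2/(m\delta))^{1/3}\rceil$. For small $\delta$ we have
$K^2\delta\le1$, and so
\begin{equation*}
\norm{F(x_K^\delta)-\yd}^2\le C^2/K^2\le mK\delta\le T_K^\delta\,.
\end{equation*}
Consequently $k_*\le K=\LandauO(\delta^{-1/3})$, and \eqref{rule} and
\eqref{threshold} yield
\begin{equation*}
\norm{F(\xksd)-y}\le\sqrt{MK\delta}+\delta=\LandauO(\delta^{1/3})\,.
\end{equation*}

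(ii) The stopped iterates lie in $\B{2\rho}$, so each of their subsequences has
a further subsequence which converges weakly to some $\tilde x\in\B{2\rho}$. By
(i), $\Phi^0(x_{k_*}^{\delta_n})\to0$. Weak lower semicontinuity gives
$\Phi^0(\tilde x)=0$ for every such limit, i.e., $\tilde x\in\Sol$. If $\Sol$
has only one element, all these limits coincide, and the whole sequence
converges weakly.
\end{proof}

\begin{remark}
The threshold enters the proof only through \eqref{threshold}.
Theorem~\ref{thm1} therefore also holds, for all $\alpha\ge3$, if one stops at
the first $k\ge1$ with $\norm{F(\xkd)-\yd}^2\le k\delta$. This rule can be
evaluated from the noise level alone.
\end{remark}

\section{Convergence Analysis II}

If the noisy functionals are convex too, Proposition~\ref{prop} can be applied
to them directly.

\begin{assumption}\label{ass2}
Assumption~\ref{ass1} holds and, for all data $\yd$ under consideration,
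$\Phid$ is convex and $\nabla\Phid$ is $L$-Lipschitz on $\B{6\rho}$.
\end{assumption}

In this case the iteration is stopped by the discrepancy principle. That is,
given $\tau>1$, we let $k_*$ be the first $k\ge0$ for which
\begin{equation}\label{discrepancy}
\norm{F(\xkd)-\yd}\le\tau\delta\,.
\end{equation}
The next result contains \cite[Theorem~3.2]{HR}. It does not need the bound
\eqref{derivative}.

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass2} hold and let $k_*$ be given by \eqref{discrepancy}
with $\tau>1$. Then, for every $\delta>0$,
\begin{equation}\label{index}
k_*\le\Big\lceil\frac{\kappa\rho}{\delta\sqrt{\tau^2-1}}\Big\rceil\,,
\end{equation}
so that $k_*=\LandauO(\delta^{-1})$. Moreover, statement (ii) of
Theorem~\ref{thm1} holds.
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop} with $f=\Phid$ and $\eps=0$. The minimum of
$\Phid$ over $\B{2\rho}$ is at most $\Phid(x_*)\le\delta^2/2$, and hence
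\begin{equation*}
\norm{F(\xkd)-\yd}^2\le\delta^2+\kappa^2\rho^2/k^2\,,\qquad\forall\,k\ge1\,.
\end{equation*}
This proves \eqref{index}. By \eqref{discrepancy} we have
$\norm{F(\xksd)-y}\le(\tau+1)\delta$. Thus $\Phi^0(\xksd)\to0$ as $\delta\to0$,
which is the only property of $k_*$ used in the proof of
Theorem~\ref{thm1}\,(ii).
\end{proof}

\end{document}
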